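# Nonlinear Gram–Schmidt for Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlling the directions orthogonal to a classifier presupposes that such directions exist. The available theory assumes that the classifier's principal variable $Z$ has a complement that is independent of it given the label. This fails for generic data, but we show that only one independence relation has to be given up. Consider finitely many classes with smooth positive densities that are linearly independent on every level set of $Z$, where $Z$ is part of a global coordinate system with $m\ge2$ further coordinates. Then $Z$ extends to smooth coordinates $(Z,U_1,\dots,U_m)$, on an open set of full measure, in which *every proper subfamily* is exactly independent given the label. The coordinates are global if the Bayes classifier becomes arbitrarily confident in each class on each level set. They can be made as informative, up to any $\varepsilon$, as any orthogonal family of randomized features. These results follow from a derandomization theorem: one diffeomorphism reproduces any finitely many non-injective linear views of a smooth, noisy orthogonal encoder, in all classes at once. The construction gives no bound on the derivatives of the coordinates.

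## 1 Introduction

Fair prediction, style transfer and domain adaptation all need to separate what a given classifier uses from everything else in the data. Xu et al. (2022) formalized this separation. They call $Z$ and $U$ orthogonal if the data is a diffeomorphic image of $(Z,U)$ and the two variables are independent given the label $Y$. When such a $U$ exists, its Bayes classifier is obtained by dividing the full classifier by the principal one. Their existence criterion builds one complement per class and assumes that these agree up to reparametrization. This leaves open what orthogonal structure ordinary data has.

For Gaussian classes with a common covariance, Gram–Schmidt settles the question. It completes any linear feature to a basis of pairwise orthogonal directions, and pairwise orthogonality implies mutual independence. For a single non-Gaussian density, successive conditional distribution functions play the same role. With several classes, each class calls for a different transformation, and the encoder does not see the label. Indeed, for generic data no complement exists, even a merely measurable one (Proposition 1).

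We ask how much of Gram–Schmidt survives. Our answer is that every independence relation among the coordinates survives except the one involving all of them. Under the smoothness, dimension and rank conditions of Section 2, the principal variable extends to coordinates $(Z,U_1,\dots,U_m)$ on an open set of full measure such that, given the label:

- $U_1,\dots,U_m$ are mutually independent;
- $Z$ and any $m-1$ of the $U_i$ are mutually independent.

No latent factor model is assumed, no coordinate is discarded, and all the relations hold exactly for one map. Thus a lossless decomposition into two orthogonal blocks is exceptional, while a lossless decomposition into three pairwise orthogonal blocks is always available under these conditions.

The main tool (Theorem 1) replaces a noisy randomized encoder by an invertible one. Invertibility is a rigid constraint on the joint law, because it preserves every divergence between classes. We show that it places no constraint on finitely many lower-dimensional linear marginals of such an encoder, however much they overlap.

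We give three consequences. First, a single coordinate can approach the optimum of the information program that Xu et al. solved when a complement exists (Theorem 2). Second, exact equalized odds is compatible with a smooth lossless representation (Section 4). Third, conditional independence constraints that each omit a coordinate cannot identify latent factors (Section 5).

## 2 Notations and Definition

**Symbols.** The label $Y$ takes values in $\{1,\dots,C\}$, with $C\ge2$ and positive class probabilities. The probability simplex is $\Delta$, and smooth means $C^\infty$. A principal variable with a complement in the sense of Xu et al. must be part of a global coordinate system. We therefore write

$$X=(Z,T)\in\mathbb R^k\times\mathbb R^m,\qquad d=k+m,\qquad m\ge2 .$$

The level sets of $Z$ are called *fibres*. We allow $k=0$, meaning that there is no principal variable.

**Classifiers.** The principal classifier is $w_1(z)_y=p(y\mid z)$ and the full classifier is $w(z,t)_y=p(y\mid z,t)$. A *randomized feature* is generated from $X$ by a Markov kernel, without access to $Y$.

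**Distributions.** The distribution is *regular* if:

1. $p(z\mid y)$ and $p(t\mid z,y)$ are positive and smooth in $(z,t)$;
2. for every $z$, the $C$ functions $p(\cdot\mid z,y)$ are linearly independent.

For two classes, the second condition says that the classes differ on every fibre. A regular distribution *has anchors* if $\sup_t w(z,t)_y=1$ for all $z$ and $y$. This is a fibrewise version of a standard condition in learning with label noise (Scott et al., 2013).

**Definition 1 (Orthogonal frame).** A *chart* is a diffeomorphism $f(z,u)=(z,f_z(u))$ from $\mathbb R^d$ onto an open subset of $\mathbb R^d$ whose complement has measure zero. It is *global* if it is onto $\mathbb R^d$. It defines $U$ almost surely by $X=f(Z,U)$. A chart is an *orthogonal frame* if every proper subfamily of $(Z,U_1,\dots,U_m)$ is mutually independent given $Y$. For $k=0$, we omit $Z$ from the family.

**Remark.** Split the $U_i$ of a frame into any two nonempty blocks. Together with $Z$, these form three pairwise conditionally independent variables that reconstruct $X$. The one relation a frame lacks is $Z\perp U\mid Y$ for the whole vector $U$, and it cannot be added.

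**Proposition 1.** *Let the distribution be regular and $k\ge1$. Suppose that $U$ is a measurable function of $X$, that $(Z,U)$ determines $X$ almost surely, and that $Z\perp U\mid Y$. Then*

$$\operatorname{sep}(z)=\mathrm{TV}\big(p(\cdot\mid z,1),\,p(\cdot\mid z,2)\big)$$

*is constant. Among regular distributions, those with nonconstant $\operatorname{sep}$ are open and dense in total variation.*

All proofs are in the appendices. For an example, take $Y=\pm1$, $Z\mid Y\sim\mathcal N(Y,1)$ and $T\mid Z,Y\sim\mathcal N\big(Y\cdot(1,Z),I_2\big)$. Both classes are Gaussian in $\mathbb R^3$. Their means on a fibre are at distance $2\sqrt{1+z^2}$, so $Z$ has no complement. The distribution is regular and has anchors, so Theorem 2 below gives it a global frame.

## 3 Constructing the Orthogonal Frame

### 3.1 From randomized encoders to diffeomorphisms

Orthogonality is easy to obtain by randomization, for instance by outputting pure noise. We start from such a solution and make it invertible.

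Call a randomized feature $V\in\mathbb R^m$, with kernel $K$, a *noisy orthogonal encoder* if:

1. $V\perp Z\mid Y$;
2. its class-conditional densities $q_y$ are smooth and positive;
3. $K(x,\cdot)\ge\epsilon\,\mathrm{Law}(V)$ for some $\epsilon>0$ and all $x$.

The last condition says that the encoder ignores its input with some small probability.

**Theorem 1.** *Let the distribution be regular, let $V$ be a noisy orthogonal encoder, and let $\mathcal P$ be a finite set of non-injective linear maps on $\mathbb R^d$. There is a chart such that $(Z,U)\overset{d}{=}(Z,V)$ and*

$$\big(\Pi(Z,U),\,Y\big)\overset{d}{=}\big(\Pi(Z,V),\,Y\big)\qquad\text{for every }\Pi\in\mathcal P .$$

*If the distribution has anchors, the chart can be taken global.*

**Idea of the proof.** Let $v$ be the Bayes classifier of $(Z,V)$. We must rearrange $w$ within each fibre so that it has the same weighted averages as $v$ along finitely many families of parallel lines. We maintain a solution that is deterministic on a *frozen* region and randomized outside it, and repeat three operations.

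1. **Mix.** Approximate the randomized part by a diffeomorphism whose averages are nearly correct along every relevant line.
2. **Freeze.** Enlarge the frozen region. The map never changes there again.
3. **Sweep.** Move the remaining error out of the frozen region without changing its line integrals, and absorb it in the randomized part.

The constraints hold exactly after each round. Every compact set is frozen after finitely many rounds, so the limit is smooth.

### 3.2 Existence and optimality

**Theorem 2 (Nonlinear Gram–Schmidt).** *Every regular distribution has an orthogonal frame.*

*Moreover, let $E_1,\dots,E_m$ be randomized features, with values in standard Borel spaces, such that $Z,E_1,\dots,E_m$ are mutually independent given $Y$. For every $\varepsilon>0$ the frame can be chosen so that*

$$I(U_J;Y\mid Z)\ \ge\ I(E_J;Y\mid Z)-\varepsilon\qquad\text{for all }J\subseteq\{1,\dots,m\}.$$

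*In both statements, the frame can be taken global if the distribution has anchors.*

Xu et al. justify their definition through the program

$$\text{maximize } I(E;Y\mid Z)\quad\text{subject to}\quad I(E;Z\mid Y)=0 .$$

Take $E_2,\dots,E_m$ constant in Theorem 2. It follows that the supremum over all randomized features, of any dimension, equals the supremum over first coordinates of frames.

Appendix A shows that the rank condition cannot simply be dropped, and that without anchors the exceptional null set may be unavoidable.

## 4 Orthogonal Frames for Fairness

Let $Z$ be a continuous sensitive attribute. A predictor satisfies equalized odds if it is independent of $Z$ given $Y$ (Hardt et al., 2016). In a frame, this holds for every function of $U$ that omits at least one coordinate, and the user may choose which one. Also, the reduced data $(Z,U_{-i})$ satisfies the definition of Xu et al., so their division formula is exact for it.

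**Proposition 2.** *Let the distribution be regular, and let $\hat Y$ be a randomized classifier satisfying equalized odds. For every $\varepsilon>0$ there is a frame in which rounding $U_1$ to the nearest label satisfies equalized odds exactly, with a confusion matrix entrywise within $\varepsilon$ of that of $\hat Y$.*

## 5 Orthogonal Frames and Disentanglement

The flexibility that gives existence also rules out identification.

**Proposition 3.** *Every regular distribution has a frame in which $U\sim\mathcal N(0,I_m)$, $U\perp Z$, and $U_{-i}\perp(Z,Y)$ for every $i$. If $k\ge1$, it can be chosen so that also $U\perp Y$.*

This applies even when the data was generated from highly informative, mutually orthogonal factors. Mutual conditional independence identifies such factors under a variability condition (Hyvärinen et al., 2019). In linear ICA, pairwise independence already suffices (Comon, 1994). By Proposition 3, the nonlinear guarantee is lost on every regular distribution if mutual independence is weakened to independence of all proper subfamilies.

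## 6 Related Works

**Independent coordinates.** For one density, independent coordinates are given by the Rosenblatt–Darmois construction (Rosenblatt, 1952). Hyvärinen and Pajunen (1999) present it as an analogue of Gram–Schmidt. They and Locatello et al. (2019) use such constructions to prove non-identifiability without labels. We require one map to work for all classes while retaining a prescribed variable.

**Removing randomization.** Dvoretzky et al. (1951) replace a randomized finite decision by a measurable deterministic one under finitely many atomless measures. Gutmann et al. (1991) show that finitely many linear marginals of a $[0,1]$-valued density are shared by an indicator function. Theirs is the closest antecedent of our overlapping marginal constraints. Theorem 1 requires the new function to be the composition of a given vector-valued function with a fibre-preserving diffeomorphism.

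**Simultaneous transport.** Wang and Zhang (2022) and Sokolov (2024) study measurable maps that transport several measures at once. The obstruction in Proposition 1 is an elementary instance of the rigidity of two-way transport in the former work, which goes back to the equivalence of experiments (Blackwell, 1953). Gazdieva et al. (2026) approximate a shared kernel by one ReLU network. Tang and Zhang (2022) compare deterministic and randomized predictors under equalized odds. To our knowledge, these works do not give exact, smooth, invertible solutions.

**Geometric tools.** We use Moser's (1965) method and a parametric case of its noncompact extension (Greene and Shiohama, 1979). Approximating doubly stochastic kernels by measure-preserving diffeomorphisms is classical; see Brenier and Gangbo (2003). Our Lemma 2 adds parameters, control along curves, and a support constraint. Passing from relaxed to exact solutions by fine oscillations follows the spirit of convex integration (Gromov, 1986). The sweep uses the product-of-differences construction of invisible functions familiar from tomography.

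## 7 Conclusion

For regular distributions, a principal variable generically has no orthogonal complement, yet it always extends to an orthogonal frame. Frames can retain nearly all the information available to randomized orthogonal features. Our results concern existence at the population level. They give no derivative bounds and no efficient learning procedure, and the distortion that a frame must incur remains open.

## A More properties of orthogonal frames

**Proposition 4.** *Let $k=1$, $C=2$ and $m\ge2$.*

*(i) Some regular distribution has no global frame.*

*(ii) Some distribution with smooth positive densities, violating only the rank condition, has no frame.*

*Proof.* In both examples, $Z$ is standard normal in each class.

(i) Let $T\mid z,1\sim\mathcal N(0,I)$ and $T\mid z,2\sim\mathcal N(e_1,e^zI)$. As $\|t\|\to\infty$, the ratio $p(t\mid z,2)/p(t\mid z,1)$ tends to $\infty$ for $z>0$ and to $0$ for $z<0$. In a global chart, the nonempty open sets $\{u_1>a\}$ leave every compact subset of a fibre as $a\to\infty$. If $U_1\perp Z\mid Y$, then $\Pr(U_1>a\mid Y=2)/\Pr(U_1>a\mid Y=1)$ tends to both $\infty$ and $0$.

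(ii) Let $b$ range over the rational translates and dilates of a smooth bump. Let $(g_n)$ list every $\partial_jb$ infinitely often. With $\varphi$ the standard normal density, give the two classes the fibre densities

$$\varphi(t)\pm\sum_n\psi_n(z)g_n(t).$$

Here the $\psi_n\ge0$ are nonzero bumps with disjoint supports shrinking to $0$ from the right. They are small enough that the densities are smooth and positive.

In a frame, the fibres $z<0$ force $U_1$ to have the same law in both classes. Hence $\int\arctan u_1(z,t)\,g_n(t)\,dt=0$ for almost every $z$ with $\psi_n(z)>0$. For $b$ supported in $f_0(\mathbb R^m)$, letting $z\to0$ gives $\int b\,\partial_j\arctan u_1(0,t)\,dt=0$. So $\nabla_tu_1(0,\cdot)=0$, which is impossible for a coordinate. ∎

## B Proofs

A *family* is jointly smooth in $z$ and the space variable. A family of diffeomorphisms is *supported in* an open set if it is the identity outside a compact subset of it that does not depend on $z$. We identify densities with their measures. By Scheffé's lemma, a family of probability densities is continuous in total variation, hence uniformly tight over compact sets of $z$. We write $|u|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm.

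### B.1 Proof for Proposition 1

On almost every fibre, the map $t\mapsto u$ has an almost everywhere left inverse, so it preserves total variation. It sends the class laws to laws that do not depend on $z$. Thus the continuous function $\operatorname{sep}$ is constant.

If regular distributions converge in total variation to a regular one, then along a subsequence their fibre densities converge in $L^1$ for almost every $z$. So constancy of $\operatorname{sep}$ is a closed condition. To destroy it, replace $p(t\mid z,1)$ by $(1-\eta(z))p(t\mid z,1)+\eta(z)p(t\mid z,2)$, with $\eta\ge0$ small, smooth and nonconstant. This preserves regularity and multiplies $\operatorname{sep}>0$ by $1-\eta$. ∎

### B.2 Moving scalar mass

Let $\sigma_z,\nu_z$ be families of positive probability densities on $\mathbb R^m$. Say that $\sigma$ *matches* $\nu$ on an open set $\Omega$ if $(\sigma_z-\nu_z)|_\Omega$ has integral zero and vanishes outside a fixed compact subset of $\Omega$.

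**Lemma 1.**

*(a) If $\Omega$ is connected and $\sigma$ matches $\nu$ on $\Omega$, some family of diffeomorphisms supported in $\Omega$ pushes $\sigma|_\Omega$ to $\nu|_\Omega$. It is the identity at every $z$ where these agree.*

*(b) Some family of diffeomorphisms of $\mathbb R^m$ pushes $\sigma$ to $\nu$.*

*(c) Let $z$ range over a closed ball and let $\sigma$ match $\nu$ on $\Omega\ne\mathbb R^m$. Let $O_j$ be finitely many disjoint nonempty open subsets of $\Omega$. Let $\Lambda\subset\bigcup O_j$ be closed in $\mathbb R^m$, with $\Omega\setminus\Lambda$ connected and $\sigma_z(\Lambda\cap O_j)<\nu_z(O_j)$ for all $z,j$. Then some family of diffeomorphisms supported in $\Omega\setminus\Lambda$ pushes $\sigma$ to a density matching $\nu$ on every $O_j$.*

*Proof.* (a) This is Moser's theorem. The compactly supported Poincaré lemma solves $\operatorname{div}b_z=\sigma_z-\nu_z$ in $\Omega$ by a linear operator that preserves smooth dependence on $z$. Take the time-one flow of $b_z/((1-s)\sigma_z+s\nu_z)$.

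(b) Put $\sigma^s=(1-s)\sigma+s\nu$ and $A(s,z,r)=\sigma^s_z(\|u\|\le r)$. Let $b$ be the radial field with speed $-\partial_sA/\partial_rA$. Then $\partial_s\sigma^s+\operatorname{div}(\sigma^sb)$ has integral zero on every sphere about the origin. The spheres are connected, so solving Poisson's equation on each gives a smooth tangential correction. The corrected field solves the continuity equation away from the origin.

Cut this field off near the origin, leaving it unchanged for $r\ge1$. The resulting defect is supported in the unit ball and has integral zero. Remove it as in (a), by a field supported in $\{r<2\}$. Along a trajectory, $A$ is constant while $r\ge2$. Since $\max_sA(s,z,2)<1$ and $A\to1$ uniformly in $s$ as $r\to\infty$, no trajectory escapes in either time direction. The time-one flow is the required family.

(c) Let $\Lambda_0$ be the intersection of $\Lambda$ with the compact set in the matching condition. Choose a cutoff $\psi\in C_c^\infty(\bigcup O_j)$ equal to $1$ near $\Lambda_0$. On $\Omega$, put $\tau^0=\psi\sigma+(1-\psi)\nu$, which equals $\sigma$ near $\Lambda$. By the strict inequalities and Dini's theorem, there are nonzero cutoffs $\phi_j\in C_c^\infty(O_j\setminus\Lambda)$ with $\int_{O_j}(1-\phi_j)\tau^0_z<\nu_z(O_j)$ for all $z$. Set

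$$\tau=\Big(1+\sum_jc_j\phi_j\Big)\tau^0,\qquad c_j(z)=\frac{\nu_z(O_j)-\tau^0_z(O_j)}{\int\phi_j\tau^0_z}>-1,$$

and $\tau=\sigma$ outside $\Omega$. The $c_j$ are smooth because $\nu-\tau^0$ has compact support in $\bigcup O_j$. Now $\tau$ matches $\nu$ on every $O_j$, and $\sigma$ matches $\tau$ on $\Omega\setminus\Lambda$. Apply (a). ∎

### B.3 Mixing along curves

For a kernel $\gamma(z,u,t)$, write $(\gamma G)(z,u)=\int\gamma(z,u,t)G(z,t)\,\nu_z(dt)$. The kernel has *unit rows* if $\gamma1=1$, and *unit columns* if $\int\gamma\,\nu_z(du)=1$. Integrals run over the kernel's domain.

**Lemma 2.** *Let $B\subset\mathbb R^k$ be a closed ball, $N=\{|u|>1\}$, and $\nu_z$ a family of positive probability densities on $\mathbb R^m$. Let $\gamma\ge0$ be bounded and continuous on $B\times N\times N$, with unit rows and columns. Assume that its zero set is either empty or equal to $\{|u|\ge H,\ |t|\le L\}$, for integers $1<L<H$.*

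*Then there are families $\Psi^l_z$ of $\nu_z$-preserving diffeomorphisms, each supported in $N$, with the following properties. We write $\Psi^l(z,u)=(z,\Psi^l_z(u))$.*

*(a) Let $G$ be bounded and continuous. Let $c_l\to c$ in $C^1([0,1];B\times N)$, where no $u$-component of $\dot c$ ever vanishes. Then $(G\circ\Psi^l-\gamma G)\circ c_l\to0$ weakly in $L^2[0,1]$.*

*(b) In the second case, $|\Psi^l_z(u)|>L$ whenever $|u|\ge H$.*

*Proof.* Take $l$ large and $\delta=1/l$.

*Step 1: bricks.* A *cell* is an open cube of the grid $\delta\mathbb Z^m$ contained in $\{1<|u|<l\}$. For cells $P,O$, put

$$\gamma_z(P,O)=\iint_{P\times O}\gamma\,d\nu_z\,d\nu_z .$$

This is either positive for all $z$ or zero for all $z$. Choose a smooth function $\vartheta_{PO}(z)$ between $1-3\delta$ and $1-2\delta$ times $\gamma_z(P,O)/\nu_z(P)$.

Shrink $P$ about its centre by the factor $1-\delta$, and cut the result into $J$ equal slices perpendicular to the $u_1$-axis. Inside each slice, place disjoint closed slabs of relative widths $\vartheta_{PO}(z)$, one for each $O$ with $\vartheta_{PO}>0$. Use a fixed order and equal gaps, including at both ends. Call these slabs *bricks*, with *destination* $O$.

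The relative positions of the brick faces in a slice do not depend on $J$. Choose $J\ge l$ larger than the sum of their Lipschitz constants in $z$, and large enough that

$$\nu_z(\text{bricks in }P\text{ with destination }O)\le(1-\delta)\,\gamma_z(P,O).\tag{1}$$

*Step 2: sending the bricks to their destinations.* There is a family $\Theta_z$, supported in the cells, that takes the bricks at $z$ to the bricks at the centre of $B$. To obtain it, reparametrize $u_1$ increasingly in each cell, and interpolate with the identity using a cutoff in $u_2,\dots,u_m$.

Compactly supported diffeomorphisms of a connected open subset of $\mathbb R^m$, $m\ge2$, act transitively on tuples of distinct points of any given length (Michor and Vizman, 1994). So we can send the brick centres to distinct target points in their destinations. Precomposing with contractions of the bricks, supported in disjoint neighbourhoods inside the cells, gives a diffeomorphism $\Phi$ supported in $N$ that sends every brick into its destination.

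In the second case we also arrange that $\Phi(\{|u|\ge H\})\subset\{|t|>L\}$. Move the centres by $\Phi_2\circ\Phi_1$, as follows.

- $\Phi_1$ is supported in $\{1<|u|<H\}$. It sends each centre in this set to its target if that lies in $\{|t|<L\}$, and otherwise to an auxiliary point of $\{L<|u|<H\}$.
- $\Phi_2$ is supported in $\{|t|>L\}$. It sends the auxiliary points and the remaining centres to their targets, all of which lie in this set.

*Step 3: restoring the measure.* Let $\sigma_z=(\Phi\Theta_z)_\#\nu_z$, and let $\Lambda$ be the union of the images of the bricks, which does not depend on $z$. Then $\sigma$ matches $\nu$ on $N$. By (1) and unit columns, $\sigma_z(\Lambda\cap O)<\nu_z(O)$ for every cell $O$.

Each component of $\Lambda$ has arbitrarily small neighbourhoods that remain connected after its removal. So removing such components from a connected open set containing them leaves it connected. In the first case, apply Lemma 1(c) to $N$ and the cells, and then Lemma 1(a) inside each cell.

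In the second case, first apply Lemma 1(c) to $N$, with

$$O_1=\{1<|t|<L\},\qquad O_2=\{|t|>L\},\qquad\Lambda'=\Lambda\cup\Phi(\{|u|\ge H\}).$$

The set $N\setminus\Lambda'$ is the image of $\{1<|u|<H\}$ with its bricks removed, so it is connected. The mass inequality for $O_1$ follows by summing over cells. For $O_2$, the zero set of $\gamma$ and (1) give

$$\sigma_z(\Lambda'\cap O_2)\le\gamma_z(\{|u|\ge H\},O_2)+(1-\delta)\,\gamma_z(\{1<|u|<H\},O_2)<\nu_z(O_2).$$

Now proceed as in the first case, separately inside $O_1$ and $O_2$.

In either case the composite $\Psi^l_z$ preserves $\nu_z$ and sends every brick into its destination. In the second case it satisfies (b).

*Step 4: averages along curves.* For large $l$, every $u$-component of $c_l$ is monotone, with speed bounded above and below. The curve therefore meets $O(1/\delta)$ grid hyperplanes and spends time $O(\delta^2)$ in the margin around each. It meets $O(1/\delta)$ shrunken cells, each in one time interval, which contains at most two incomplete slice crossings. Thus complete slice crossings cover all but $o(1)$ of $[0,1]$.

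A complete crossing in $P$ lasts $O(\delta/J)$. During it, $\dot u_1$ is constant up to a factor $1+o(1)$, and the relative positions of all faces move by $O(\delta)$ in total. Fix a point $(z,u)$ of the crossing. The fraction of time spent in the brick with destination $O$ is then $\gamma_z(P,O)/\nu_z(P)$, up to errors whose absolute sum over $O$ is $o(1)$.

These weights are at most $\|\gamma\|_\infty\nu_z(O)$, and by tightness they sum to $1-o(1)$. By tightness and uniform continuity on compact sets, the mean of $G\circ\Psi^l$ over the crossing is

$$\frac1{\nu_z(P)}\int_P\gamma G\,d\nu_z+o(1)=(\gamma G)(z,u)+o(1),$$

uniformly over crossings. The functions are bounded and the crossings shrink, so (a) follows. ∎

### B.4 Proof for Theorem 1

Let $\mu_z$ and $\nu_z$ be the laws of $T$ and $V$ given $Z=z$. Write

$$\nu_z(u)=\sum_yw_1(z)_y\,q_y(u),\qquad v(z,u)_y=\frac{w_1(z)_y\,q_y(u)}{\nu_z(u)},\qquad\rho(z,u)=p(z)\,\nu_z(u).$$

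Then $\int v\,d\nu_z=\int w\,d\mu_z=w_1(z)$, and $v$ is continuous in $z$ uniformly in $u$. After decreasing $\epsilon$, we have $K((z,t),\cdot)\ge\epsilon\nu_z$. By regularity, $\int ww^\top d\mu_z$ is invertible.

Call a kernel *tame* if, over each bounded set of $z$, it is a finite sum of products $a(z,u)\,b(z,t)$ of bounded continuous functions. Call it *positive* if it is bounded below by a positive constant over each such set.

#### Step 1: a tame kernel for the encoder

We construct a tame kernel $\gamma_0\ge\epsilon/2$ with

$$\int\gamma_0\,\nu_z(du)=1,\qquad\int\gamma_0\,w\,\mu_z(dt)=v.\tag{2}$$

These conditions are convex. By a partition of unity in $z$, it suffices to work near one point $z_0$.

Fix $\delta>0$. Pull back a fine partition of unity on $\Delta$ by $v(z_0,\cdot)$, and discard zero functions. This gives finitely many continuous $\lambda_a(u)\ge0$ summing to $1$, such that $v(z_0,\cdot)$ oscillates by less than $\delta$ on each $\{\lambda_a>0\}$. Put $\tau_a(z)=\int\lambda_a\,d\nu_z>0$.

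For almost every $z'$, the functions $\alpha_a(t)=\int\lambda_a(u)K((z',t),du)$ satisfy

$$\sum_a\alpha_a=1,\qquad\alpha_a\ge\epsilon\,\tau_a(z'),\qquad\int\alpha_aw\,d\mu_{z'}=\int\lambda_av\,d\nu_{z'}.$$

Choose such a $z'$ close to $z_0$, and mollify the $\alpha_a$ slightly. The vector measures $w\mu_z$ and $v\nu_z$ are continuous in total variation. So for $z$ near $z_0$, the kernel

$$\gamma=\sum_a\frac{\lambda_a(u)\,\alpha_a(t)}{\tau_a(z)}$$

is at least $3\epsilon/4$, satisfies the first identity in (2), and has error $e=v-\int\gamma w\,d\mu_z$ at most $3\delta$ for all $u$. Also $\int e\,d\nu_z=0$. Hence

$$\gamma_0=\gamma+e(z,u)^\top\Big(\int ww^\top d\mu_z\Big)^{-1}w(z,t)$$

satisfies (2). It is at least $\epsilon/2$ when $\delta$ is small.

#### Step 2: normalization

Let $\Xi$ be a finite set of nonzero vectors that contains an element of each $\ker\Pi$, and at least one vector tangent to the fibres. After a generic invertible linear change $(z,u)\mapsto(z,Az+A'u)$ of the target, every $u$-component of every $\xi\in\Xi$ is nonzero. By Lemma 1(b), a fibrewise change of the source makes $\mu_z=\nu_z$. These changes preserve tameness, (2), the rank condition and anchors.

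A *rearrangement* is a diffeomorphism $f(z,u)=(z,f_z(u))$ of $\mathbb R^d$ in which each $f_z$ preserves $\nu_z$. Write $F\simeq v$ if $\int\phi\,(F-v)\,\rho=0$ for every bounded Borel $\phi$ that is invariant under all translations along some $\xi\in\Xi$.

It suffices to find a chart that pushes each $\nu_z$ to itself and satisfies $w\circ f\simeq v$. Indeed, $(Z,U)$ then has density $\rho$ and Bayes classifier $w\circ f$.

#### Step 3: states and their repair

Let $b_r(z)=\exp(-1/(r^2-\|z\|^2))$ for $\|z\|<r$, and $b_r(z)=0$ otherwise. A *radius* is a finite sum

$$R=R_0+\sum_ic_i\,b_{r_i},$$

where $0<R_0\le1$ is real-analytic, $c_i>0$, and the $r_i$ are distinct. Its *frozen set* is $D=\{|u|\le R(z)\}$, with complement $N$ and complementary fibres $N_z$. We use radii of this form because of the following property.

$$\text{Along each line with direction in }\Xi,\text{ every }u_j/R(z)\text{ has nonzero derivative almost everywhere.}\tag{3}$$

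This is clear if $z$ is constant on the line. Otherwise the quotient is analytic on each of finitely many intervals, so a failure of (3) makes $R$ affine and nonconstant on one of them. If no bump is positive there, analytic continuation contradicts the boundedness of $R_0$. Otherwise take the smallest $r_i$ whose bump is positive there. Continuation shows that, on the chord $\|z\|<r_i$, the function $b_{r_i}$ agrees with a function analytic across the endpoints. This is impossible, since $b_{r_i}$ is nonzero and flat at those endpoints. This proves (3). In particular, these lines meet $\partial D$ in null sets.

A *state* consists of a rearrangement $f$, a radius $R$, and a kernel $\gamma$ defined for $u,t\in N_z$, such that, with $W=w\circ f$:

- **(S1)** $\gamma$ is tame and positive, with unit rows and columns;
- **(S2)** $\int_{N_z}WW^\top d\nu_z$ is invertible for every $z$;
- **(S3)** the *profile* $F$, equal to $W$ on $D$ and to $\gamma W$ on $N$, satisfies $F\simeq v$.

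Profiles take values in $\Delta$.

Given a bound $\bar R\ge\sup R$, define commuting operators and the *sweep* $\mathcal S$ by

$$M_\xi h(x)=\int_{a_\xi}^{a_\xi+1}h(x-s\xi)\,ds,\qquad\mathcal S=I-\prod_{\xi\in\Xi}(I-M_\xi).$$

Choose the $a_\xi$ to increase so fast that every sum $\sum s_\xi\xi$ over a nonempty subset of $\Xi$, with $s_\xi\in[a_\xi,a_\xi+1]$, has $u_1$-component larger than $2\bar R$ in absolute value. For integrable, locally bounded $h$ vanishing outside $D$, we then have three facts.

- $\mathcal Sh$ vanishes on $D$, and also for $|u|$ beyond a fixed bound.
- $h-\mathcal Sh$ integrates to zero against every $\phi$ in the definition of $\simeq$.
- $|\mathcal Sh(x)|$ is at most $2^{|\Xi|}$ times the supremum of the $|M_\xi h|$ within a fixed distance of $x$.

**Lemma 3 (Repair).** *Let $f$ be a rearrangement, $W=w\circ f$, and $R$ a radius. Let $F\simeq v$ be $\Delta$-valued and continuous, except possibly on the boundary of a frozen set contained in $D$. Let $\hat\gamma$ be a tame positive kernel on $N$ with unit columns, and let $\hat\zeta:N\to[0,1]$ be continuous. Put*

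$$h=1_D(W-F)\rho,\qquad e=F-\frac{\mathcal Sh}{\rho}-\hat\gamma W\ \text{ on }N,\qquad\Gamma(z)=\int_{N_z}\hat\zeta\,WW^\top d\nu_z .$$

*Suppose that $\Gamma$ is invertible, and that $g=\hat\zeta(z,t)\,e(z,u)^\top\Gamma(z)^{-1}W(z,t)$ satisfies $|g|\le\hat\gamma/2$. Then $(f,R,\hat\gamma+g)$ is a state.*

*Proof.* By (3), the discontinuities of $h$ meet each relevant line in a null set. Dominated convergence makes each $M_\xi h$ continuous, and hence also $\mathcal Sh$. So $\hat\gamma+g$ is tame and positive. Invertibility of $\Gamma$ gives (S2).

Since $gW=e$, the new profile is $F'=F+(h-\mathcal Sh)/\rho$, which gives (S3). The entries of $h$ sum to zero, so those of $F'$ sum to one. This gives unit rows.

The set $\Xi$ contains a vector tangent to the fibres, so functions of $z$ alone are admissible test functions. Hence $\int F'\,d\nu_z=w_1(z)$ for almost every $z$. Using the unit columns of $\hat\gamma$,

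$$\int_{N_z}e\,d\nu_z=\int(F'-W)\,d\nu_z=0 .$$

By continuity this holds for every $z$, which gives unit columns. ∎

#### Step 4: the initial state

Apply Lemma 3 with $f=\mathrm{id}$, $R=R_0$, $\bar R=1$, $F=v$, $\hat\zeta=1$ and

$$\hat\gamma(z,u,t)=\frac{\gamma_0(z,u,t)}{\int_{N_z}\gamma_0(z,u',t)\,\nu_z(du')}\ \ge\ \frac\epsilon2 .$$

Consider a shell $n-1\le\|z\|\le n$. Suppose that $R_0\le\eta$ on the bounded neighbourhood of the shell that $\mathcal S$ can reach. Lines with direction in $\Xi$ spend time $O(\eta)$ in $\{|u|\le\eta\}$, and this set has $\nu_z$-mass $O(\eta)$. By (2), over the shell,

$$e=O(\eta),\qquad\Gamma=\int ww^\top d\nu_z+O(\eta).$$

So the hypotheses of Lemma 3 hold over the shell once $\eta\le\eta_n$, for some $\eta_n>0$.

These are locally finitely many upper bounds on $R_0$. Every continuous function on $\mathbb R^k$ can be uniformly approximated by a real-analytic one (Whitney, 1934). Applying this to a suitable logarithm gives an analytic $R_0>0$ meeting all the bounds.

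#### Step 5: enlarging the frozen set

We prove the following claim. *Given a state $(f,R,\gamma)$ and an integer $n$, there is a state $(f',R',\gamma')$ with $R'\ge R$, with $f'=f$ on $D$, and with $D'\supset Q_n:=\{\|z\|\le n,\ |u|\le n\}$. With anchors, we can also require $f'(D')\supset Q_n$.*

Let $F$ be the current profile. Choose $r>n$ larger than all previous $r_i$, and put $B=\{\|z\|\le r+2\}$. We describe kernels and rearrangements in the rescaled variables $u/R(z)$ and $t/R(z)$, so that $N_z=\{|u|>1\}$. Radii, $Q_n$, $\rho$ and the sweep refer to the original variables. Constants in $\asymp$ are uniform over $B$.

*(a) Supplying distant targets from distant sources.* We construct a tame kernel $\tilde\gamma$ over $B$, with unit rows and columns, such that

$$\tilde\gamma W=\gamma W,\qquad\tilde\gamma(z,u,t)\asymp\chi(u)+\zeta(t).\tag{4}$$

Without anchors, take $\tilde\gamma=\gamma$, $\chi=0$, $\zeta=1$ and $H=1$.

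With anchors, choose an integer $L>1$ such that $f(\{|t|\le L\})\supset Q_n$, and put $\zeta(t)=\min\{1,(|t|-L)_+\}$. Let $\beta_y(z,\cdot)$ be the probability density with respect to $\nu_z$ that is proportional to

$$\zeta\cdot\big[(W_y-1+\eta)_++\eta'\big].$$

Since $W_y<1$, its supremum $1$ is approached outside every compact set. So $\int\zeta\,(W_y-1+\eta)_+\,d\nu_z$ has a positive minimum on $B$. For $\eta'>0$ small, the $y$-th entry of $\int\beta_yW\,d\nu_z$ is therefore at least $1-2\eta$.

By (S1), all entries of $\gamma W$ are bounded below over $B$. For small $\eta$ we can thus write

$$\gamma W=\sum_ya_y(z,u)\int\beta_yW\,d\nu_z,$$

with continuous $a_y\asymp1$. The kernel $\beta=\sum_ya_y\beta_y$ satisfies $\beta W=\gamma W$ and $\beta\asymp\zeta(t)$.

For an integer $H>L$, put $\chi(u)=\min\{1,(H-|u|)_+\}$ and

$$j(z,t)=\int_{N_z}(1-\chi)(\gamma-\beta)\,\nu_z(du),\qquad\tilde\gamma=\chi\Big(\gamma+\frac{j}{\int_{N_z}\chi\,d\nu_z}\Big)+(1-\chi)\beta .$$

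This kernel has unit columns. Since $\int_{N_z}jW\,d\nu_z=0$, it satisfies $\tilde\gamma W=\gamma W$, and so it has unit rows. By tightness, $j\to0$ uniformly as $H\to\infty$. Hence (4) holds for large $H$.

*(b) The kernel left after freezing.* Put $R'=R+c\,b_r$, with $c$ so large that $R'\ge\max\{n,HR\}$ for $\|z\|\le n$. Fix a sweep for $R'$. For $z\in B$, $u\in N'_z$, $t\in N_z$ and $0<\delta\le1$, set

$$\theta(z,t)=\int_{N'_z}\tilde\gamma\,\nu_z(du),\qquad\kappa_\delta=\frac{\tilde\gamma+\delta}{\theta+\delta\,\nu_z(N'_z)} .$$

Then $\kappa_\delta$ is tame and positive, has unit columns, and is at least a constant multiple of $\zeta$, uniformly in $\delta$. We claim that

$$\kappa_\delta\,\theta\to\tilde\gamma\quad\text{uniformly as }\delta\to0.\tag{5}$$

We have $|\kappa_\delta\theta-\tilde\gamma|\le\delta+\tilde\gamma\min\{1,\delta/\theta\}$. So it suffices to bound $\theta(z,t)$ below whenever $\tilde\gamma(z,u,t)\ge\eta$ for some $u\in N'_z$. By (4), either $\zeta(t)\ge c'\eta$ or $\chi(u)\ge c'\eta$, for a constant $c'>0$. In the first case, $\theta$ is at least a constant times $\eta\,\nu_z(N'_z)$. In the second, $N'_z$ contains the shell $H-c'\eta\le|u'|\le H$, over which $\int\chi\,d\nu_z$ is bounded below. This proves (5).

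*(c) The new rearrangement.* Apply Lemma 2 to $\tilde\gamma$. To extend $\Psi^l$ to all $z$, compose its parameter with a smooth map $\mathbb R^k\to B$ that is the identity for $\|z\|\le r+1$. Then restore $\nu_z$ by Lemma 1(a) on $\{|u|>1\}$. This changes nothing for $\|z\|\le r+1$.

Put $f'=f\circ\Psi^l$ and $W'=W\circ\Psi^l$. Then $f'=f$ on $D$. With anchors, Lemma 2(b) gives $f'(D')\supset Q_n$.

Let $\omega(z)\in[0,1]$ be continuous, equal to $1$ for $\|z\|\le r$ and to $0$ for $\|z\|\ge r+1$. Note that $N'_z=N_z$ wherever $\omega<1$. We apply Lemma 3 to $f'$, $R'$ and $F$, with

$$\hat\gamma(z,u,t)=\omega\,\kappa_\delta(z,u,\Psi^l_zt)+(1-\omega)\,\gamma(z,u,\Psi^l_zt),\qquad\hat\zeta=\omega\,\zeta(\Psi^l_zt)+1-\omega .$$

The kernel $\hat\gamma$ is tame and positive, with unit columns. Over bounded sets of $z$, it is at least a constant multiple of $\hat\zeta$, uniformly in $\delta$ and $l$.

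*(d) The swept error tends to zero.* The functions

$$h_l=1_{D'\setminus D}\,(W\circ\Psi^l-\tilde\gamma W)\,\rho$$

are uniformly bounded and supported in one compact set. Let $x_l\to x$, and consider the segment that defines $M_\xi$ at $x$. By (3), all but an arbitrarily small part of it is a finite union of compact intervals on which it avoids $\partial D\cup\partial D'$ and no rescaled $u$-velocity vanishes.

On each such interval, either $h_l$ eventually vanishes along the segments at $x_l$, or Lemma 2(a) applies. So $M_\xi h_l(x_l)\to0$. By compactness, $M_\xi h_l\to0$ uniformly. Therefore $\mathcal Sh_l/\rho\to0$ uniformly, with support in a fixed compact set.

*(e) The remaining error tends to zero.* Apply Lemma 2(a) to straight segments in fibres $z_l\to z$. By Fubini's theorem, $(G\circ\Psi^l-\tilde\gamma G)(z_l,\cdot)\to0$ weak-$*$ in $L^\infty$, for every bounded continuous $G$. Since $z\mapsto1_{N'_z}\nu_z$ is continuous in $L^1$,

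$$\int_{N'_z}G\circ\Psi^l\,d\nu_z\ \longrightarrow\ \int_{N_z}\theta\,G\,d\nu_z\qquad\text{uniformly for }\|z\|\le r+1.\tag{6}$$

By (6) and tameness, $\hat\gamma W'$ converges uniformly on $N'$ to

$$\omega\int_{N_z}\kappa_\delta\,\theta\,W\,d\nu_z+(1-\omega)F .$$

By (4) and (5), this tends uniformly to $F$ as $\delta\to0$. So the error $e$ of Lemma 3 can be made uniformly small by choosing first $\delta$ and then $l$. It vanishes outside a bounded set of $z$ that depends on neither choice.

Also by (6), $\Gamma$ converges uniformly to

$$\omega\int_{N_z}\theta\,\zeta\,WW^\top d\nu_z+(1-\omega)\int_{N_z}WW^\top d\nu_z .$$

This limit is continuous in $z$ and does not depend on $\delta$. It is positive definite: $\theta>0$ wherever $\zeta>0$, and the values of $W$ there span $\mathbb R^C$, by (S2) if $\zeta=1$ and by the anchors otherwise.

Hence $|g|\le\hat\gamma/2$ for suitable $\delta$ and $l$, and Lemma 3 proves the claim.

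#### Step 6: the limit

Start from Step 4 and apply Step 5 for $n=1,2,\dots$. The rearrangements eventually stop changing on every compact set. Their limit $f$ is therefore an injective smooth local diffeomorphism, and so a diffeomorphism onto an open set.

The identity $\nu_z(f_z(u))\,|\det Df_z(u)|=\nu_z(u)$ passes to the limit. Thus the image has full measure in every fibre, and $f$ is a chart that pushes each $\nu_z$ to itself. With anchors, the image contains every $Q_n$, so the chart is global.

The profiles take values in $\Delta$ and converge pointwise to $w\circ f$. By (S3) and dominated convergence, $w\circ f\simeq v$. Undoing the changes of variables in Step 2 completes the proof. ∎

### B.5 Proofs for Theorem 2 and Propositions 2 and 3

Throughout, $\mathcal P$ consists of the $d$ maps that delete one scalar coordinate.

*Theorem 2.* Constant features satisfy the hypothesis, so it suffices to prove the second statement. By martingale convergence, we can quantize each $E_i$ to values in $\{1,\dots,n\}$ while losing less than $\varepsilon/2$ in every $I(E_J;Y\mid Z)$. Independently for each $i$, replace the quantized value by a uniform one with probability $\eta$, and then add $\mathcal N(0,\eta^2)$ noise. Call the result $V_i$.

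The variables $Z,V_1,\dots,V_m$ are mutually independent given $Y$, and the $q_y$ are smooth and positive. The kernel dominates $\eta^m$ times the uniform mixture of the $n^m$ Gaussians involved, hence it dominates $(\eta/n)^m\,\mathrm{Law}(V)$. So $V$ is a noisy orthogonal encoder. Rounding $V$ recovers the quantized features with probability tending to one as $\eta\to0$. By Fano's inequality, for small $\eta$,

$$I(V_J;Y\mid Z)\ge I(E_J;Y\mid Z)-\varepsilon\qquad\text{for all }J.$$

Apply Theorem 1. Every proper subfamily of $(Z,U_1,\dots,U_m)$ has the same joint law with $Y$ as the corresponding subfamily for $V$. This gives the independence relations, and the information bound for proper $J$. For the full index set, $I(U;Y\mid Z)=I(X;Y\mid Z)$, and the bound follows from data processing. ∎

*Proposition 2.* Use the same construction with $E_1=\hat Y$, the other $E_i$ constant, and $n=C$. Then $(Z,U_1,Y)\overset d=(Z,V_1,Y)$. In each class, rounding $V_1$ returns $\hat Y$ with probability tending to one as $\eta\to0$. ∎

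*Proposition 3.* Apply Theorem 1 with $V\sim\mathcal N(0,I_m)$ independent of $(X,Y)$. The identity $(Z,U)\overset d=(Z,V)$ gives the law of $U$ and $U\perp Z$. Deleting $U_i$ gives $U_{-i}\perp(Z,Y)$. When $k\ge1$, deleting a coordinate of $Z$ gives $U\perp Y$. These relations make the chart a frame. ∎
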